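\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tM}{\tilde{M}}
\newcommand{\tk}{\tilde{\kappa}}
\newcommand{\tl}{\tilde{\lambda}}

\begin{document}
\title[]{The largest gain of sequential sampling in Bayesian estimation of system reliability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much sequential sampling can improve on the best fixed allocation when the reliability of a coherent system is estimated from tests of its $N$ components. The component reliabilities are independent with a common beta prior, and the loss is quadratic. Over all systems and all sample sizes, the largest ratio of the two Bayes risks is $(c+o(1))N/\log N$. The constant $c$ is explicit, and equals $\frac{128}{9\pi^2}\log\frac43$ for the uniform prior. The maximum is asymptotically attained by a two-stage design on a parallel-series system, or on its dual, as soon as the sample size is large compared with $N\log N$. This threshold is sharp. The upper bound rests on an entropy inequality for nonnegative multi-affine functions.
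\end{abstract}

\maketitle

\section{Introduction}
When the reliability of a system is estimated from component tests, the budget can be divided in advance or spent sequentially. The best sequential design is at least as accurate as the best fixed one, but it is harder to compute and to run, so one would like to know how much it can save. Optimal fixed allocations go back to Berry \cite{berry}. Fixed and sequential rules for products of parameters were studied in \cite{shapiro,rekab}, and Hardwick and Stout \cite{hs} compared the two optimal risks numerically for two populations. Benkamra, Terbeche and Tlemcani constructed two-stage schemes for parallel-series systems, in a frequentist setting \cite{btt1,btt2} and with beta priors \cite{btt3}. In these works the system is given. Here we let it vary, and ask which system gains the most from sequential sampling, and by how much.

The usual large-sample formulas only bound the ratio of the two risks by the number $N$ of components. We show that its true maximum, over all coherent systems and all finite sample sizes, is asymptotic to $cN/\log N$, and we find $c$ for every common beta prior. If the prior mean of a component reliability is at least $1/2$, a parallel-series system with subsystems of logarithmic size is asymptotically extremal. On this system, the limiting risk given in \cite{btt3} for the hybrid scheme exceeds the optimum by a factor of order $N/\log N$.

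Up to duality and the choice of the subsystem size, the extremal system is the tribes function of Ben-Or and Linial \cite{bl}, and the logarithm is reminiscent of the theorem of Kahn, Kalai and Linial \cite{kkl} on influences. We borrow from Falik and Samorodnitsky \cite{fs} the idea of producing such a logarithm by an entropy bound on $E[g^2]\log(E[g^2]/E[g]^2)$. The sharp constant requires a bound that is exact for subcubes. The closest result known to us is the inequality of Samorodnitsky \cite{sam} for noisy functions, which has a different right-hand side. We know of no earlier work on the extremal problem itself.

Section \ref{s2} gives the design and its gain for the parallel-series system. Section \ref{s3} shows that, asymptotically, no coherent system gains more.

\section{Gain of sequential sampling for a parallel-series system}\label{s2}
\subsection{Preliminaries}
A \emph{system} is a nonconstant nondecreasing function $\phi:\{0,1\}^N\to\{0,1\}$. Irrelevant components are allowed. Component $i$ has reliability $p_i=1-q_i$, and the $p_i$ are independent with law $\beta(a,b)$, where $a,b>0$. The system reliability is
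\[
h(p)=\sum_{x\in\{0,1\}^N}\phi(x)\prod_{i=1}^N p_i^{x_i}q_i^{1-x_i}.
\]
This polynomial is \emph{multi-affine}, that is, affine in each variable, and $\partial_ih\ge0$ on $[0,1]^N$.

Given $p$, tests are independent, and a test of component $i$ succeeds with probability $p_i$. A \emph{sequential design} makes at most $m$ tests, choosing each component from the earlier outcomes, possibly with randomization. Let $m_i$ be the number of tests of component $i$. The design is \emph{fixed} if the $m_i$ are deterministic. Its Bayes risk under quadratic loss is $E[\Var(h(p)\mid\F)]$, where $\F$ is generated by the data. Let $R_m^{\rm fix}$ and $R_m^{\rm seq}$ be the infima of the risk over the two classes. The \emph{gain} of the system is
\[
G_m(\phi)=R_m^{\rm fix}/R_m^{\rm seq}.
\]

Put $r=a+b$ and
\begin{gather*}
\mu_1=E[p_1],\quad \mu_0=E[q_1],\quad M_1=E[p_1^2],\quad M_0=E[q_1^2],\quad M_*=E[p_1q_1],\\
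\kappa_1=E[p_1\sqrt{p_1q_1}],\quad \kappa_0=E[q_1\sqrt{p_1q_1}],\quad \lambda_j=\log(M_j/\mu_j^2)\quad(j=0,1).
\end{gather*}
Note that $\Var(p_1)=M_*/r$. We assume $a\ge b$; Remark \ref{dual} covers the other case. The constant of the paper is $c=\lambda_0M_*M_0/\kappa_0^2$, that is,
\begin{equation}\label{c}
c=\frac{\Gamma(a)\Gamma(a+1)\Gamma(b+1)\Gamma(b+2)}{\Gamma(a+\frac12)^2\,\Gamma(b+\frac32)^2}\,
\log\Big(1+\frac{a}{b(a+b+1)}\Big).
\end{equation}
It is about $0.415$ for $a=b=1$, and about $0.750$ for $a=b=\frac12$. The letter $C$ denotes constants depending only on $a$ and $b$.

\subsection{The Bayes risk}
Write
\[
h(p)=\sum_{S\subset\{1,\dots,N\}}h_S\prod_{i\in S}(p_i-\mu_1),\qquad W_S=h_S^2\,(M_*/r)^{|S|},
\]
so that $\Var(h(p))=\sum_{S\neq\emptyset}W_S$. Put $V_i=p_iq_i(\partial_ih(p))^2$. The next lemma is standard. The upper bound in \eqref{post} is the Efron--Stein inequality.

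\begin{lemma}
For every design,
\begin{equation}\label{post}
\sum_i\frac{E[\sqrt{V_i}\mid\F]^2}{m_i+r}\le\Var(h(p)\mid\F)\le\sum_i\frac{E[V_i\mid\F]}{m_i+r}.
\end{equation}
The Bayes risk of a fixed design equals
\begin{equation}\label{fix}
\sum_SW_S\Big(1-\prod_{i\in S}\frac{m_i}{m_i+r}\Big),
\end{equation}
and the factor multiplying $W_S$ is at most $\min\{1,\sum_{i\in S}r/(m_i+r)\}$.
\end{lemma}

\begin{proof}
The allocation rule contributes to the likelihood a factor that does not depend on $p$. Hence, given $\F$, the $p_i$ are independent beta variables, and
\[
\Var(p_i\mid\F)=E[p_iq_i\mid\F]/(m_i+r).
\]
Expand $h$ about the posterior means $\hat p_i$. The monomials are conditionally orthogonal, so the posterior variance is the sum of the squared norms of the nonconstant ones. Keeping only the linear monomials, and using $E[p_iq_i\mid\F]\ge E[\sqrt{p_iq_i}\mid\F]^2$, gives the lower bound. Counting each monomial as many times as its degree gives $\sum_i\Var(p_i\mid\F)E[(\partial_ih)^2\mid\F]$, which is the upper bound.

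For a fixed design, the $\hat p_i$ are independent, with mean $\mu_1$ and variance $\Var(p_1)m_i/(m_i+r)$. The risk is $\Var(h(p))-\Var(h(\hat p))$, which equals \eqref{fix}. The last assertion is the union bound.
\end{proof}

\subsection{A two-stage design}
Let
\[
k=\lceil\lambda_0^{-1}\log N\rceil,\qquad n=\lfloor N/k\rfloor .
\]
For large $N$, let $\phi_N$ be the series connection of $n$ disjoint subsystems $P_1,\dots,P_n$, each made of $k$ components in parallel. The other components are unused. Thus
\[
h(p)=\prod_{l=1}^n\Big(1-\prod_{i\in P_l}q_i\Big).
\]
Assume $m'=m-N(k+1)>0$.

\begin{description}
\item[Stage one] Test each component $k$ times, and let $\G$ be generated by the outcomes. For every $l$ and $i\in P_l$, compute
\[
U_i=E\Big[p_iq_i\prod_{j\in P_l\setminus\{i\}}q_j^2\ \Big|\ \G\Big].
\]
\item[Stage two] Test component $i$ a further $\lceil m'\sqrt{U_i}/\sum_j\sqrt{U_j}\,\rceil$ times, the sum being over the components of all the subsystems.
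\end{description}
At most $m$ tests are made. The weights $\sqrt{U_i}$ are those used in \cite{btt3} inside a parallel subsystem. Here they also determine the shares of the subsystems, much as in the frequentist rule of \cite{btt2}.

\subsection{Asymptotics of the gain}
\begin{lemma}\label{two}
As $N\to\infty$, uniformly in $m$, the risk of the two-stage design is at most $(1+o(1))\,nk^2\kappa_0^2M_0^{k-2}/m'$.
\end{lemma}

\begin{proof}
The $m_i$ are $\G$-measurable and $E[V_i\mid\G]\le U_i$. The variables $Y_l=\sum_{i\in P_l}\sqrt{U_i}$ are independent and identically distributed. By \eqref{post}, the risk is at most
\[
\frac1{m'}E\Big[\Big(\sum_lY_l\Big)^2\Big]\le\frac{nE[Y_1^2]+n^2E[Y_1]^2}{m'}.
\]
Let $X=E[p_1q_1\mid\G]^{1/2}$ and $X'=E[q_1^2\mid\G]^{1/2}$. By martingale convergence and bounded convergence, $E[XX']\to\kappa_0$. Therefore
\begin{align*}
E[Y_1^2]&=kM_*M_0^{k-1}+k(k-1)E[XX']^2M_0^{k-2}\\
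&=(1+o(1))\,k^2\kappa_0^2M_0^{k-2}.
\end{align*}
With $\hat q=E[q_1\mid\G]$, we have
\[
X'^2=\hat q^2+\frac{\hat q(1-\hat q)}{k+r+1}\le\Big(\hat q+\frac1{2k}\Big)^2 .
\]
Hence
\[
E[Y_1]^2\le k^2\Big(\mu_0+\frac1{2k}\Big)^{2k-2}\le Ck^2\mu_0^{2k}\le\frac{Ck^2M_0^k}{N}.
\]
Since $n/N\to0$, the term $n^2E[Y_1]^2$ is negligible.
\end{proof}

\begin{theorem}\label{lower}
Let $N\to\infty$ and $m/(N\log N)\to\infty$. For the system $\phi_N$, the ratio of $R_m^{\rm fix}$ to the risk of the two-stage design is at least $(c-o(1))N/\log N$.
\end{theorem}

\begin{proof}
For nonempty $S\subset P_l$ we have $|h_S|=\mu_0^{k-|S|}(1-\mu_0^k)^{n-1}$. Since $M_0\le\mu_0$, we have $\mu_0^k\le e^{-\lambda_0k}\le1/N$, and so $(1-\mu_0^k)^{n-1}\to1$. Keeping only these sets in \eqref{fix}, and putting $\rho=M_*/M_0$, we see that a fixed design has risk at least
\[
(1-o(1))M_0^k\sum_{l=1}^n\Big[1-\prod_{i\in P_l}\Big(1-\frac{\rho}{m_i+r}\Big)\Big].
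\]
Let $s_l=\sum_{i\in P_l}m_i$. The product is at most $\exp(-\rho k^2/(s_l+rk))$. By the inequality $1-e^{-x}\ge x/(1+x)$ and convexity, the sum is at least
\[
\sum_{l=1}^n\frac{\rho k^2}{s_l+rk+\rho k^2}\ge\frac{\rho n^2k^2}{m+nrk+\rho nk^2}.
\]
Since $Nk=o(m)$, we obtain $R_m^{\rm fix}\ge(1-o(1))n^2k^2M_*M_0^{k-1}/m$, and also $m'\sim m$. By Lemma \ref{two}, the ratio is at least $(1-o(1))nM_*M_0/\kappa_0^2$. Finally $n\sim\lambda_0N/\log N$.
\end{proof}

\begin{remark}
Theorem 3.1 of \cite{btt3} gives $E[(\sum_l\sqrt{B_lZ_l})^2]$ as the limit of $m$ times the risk of the hybrid scheme. In the notation of that paper, $B_l$ is the risk constant of subsystem $l$, and $\sqrt{Z_l}$ is the product of the reliabilities of the other subsystems. For $\phi_N$ we have $B_l\sim k^2\kappa_0^2M_0^{k-2}$, $Z_l\le1$ and $E[\sqrt{Z_l}]\to1$. That limit is therefore asymptotic to $n^2k^2\kappa_0^2M_0^{k-2}$, which is $n$ times the constant in Lemma \ref{two}. So it is not the minimum over all sequential designs. The reason is that $B_l$ is a prior mean, so the subsystem shares hardly react to the observed failure probabilities.
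\end{remark}

\begin{remark}\label{dual}
Replacing $\phi(x)$ by $1-\phi(1-x)$ and exchanging $a$ and $b$ leaves all risks unchanged. For $a<b$, our theorems therefore hold with $a$ and $b$ exchanged in \eqref{c}, and with the dual series-parallel system in place of $\phi_N$.
\end{remark}

\section{Extension to arbitrary coherent systems}\label{s3}
\subsection{Preliminaries}
Let $\phi$ now be any system, and write $R=R_m^{\rm seq}$. To bound $R$ from below, we reveal free of charge $L\ge1$ extra tests of each component. Let $\G$ be generated by these tests, and put
\[
z_i=E[p_i\mid\G],\qquad v_i=E[\sqrt{p_iq_i}\mid\G],\qquad t=\frac{L}{L+r}.
\]
The $z_i$ are independent and identically distributed, with mean $\mu_1$ and variance $\sigma^2=tM_*/r\in[1/C,1]$. They take finitely many values in $[\eta,1-\eta]$, where $\eta=b/(L+r)$, and $v_i$ is a function of $z_i$. Define
\begin{gather*}
\tM_1=E[z_1^2],\quad\tM_0=E[(1-z_1)^2],\quad\tM_*=E[z_1(1-z_1)],\\
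\tk_1=E[v_1z_1],\quad\tk_0=E[v_1(1-z_1)],\quad\tl_j=\log(\tM_j/\mu_j^2).
\end{gather*}
As $L\to\infty$, these positive numbers tend to the corresponding ones without a tilde, by martingale convergence. In particular $\tk_0,\tk_1\ge1/C$ for all $L$.

Put
\[
g_i=\partial_ih(z),\qquad H_{ij}=\partial_i\partial_jh(z),\qquad T=\sum_ig_i .
\]
Then $E[\sqrt{V_i}\mid\G]=v_ig_i$. With $\partial_S=\prod_{i\in S}\partial_i$, orthogonality gives
\begin{equation}\label{pars}
E[(\partial_Sh(z))^2]=\sigma^{-2|S|}\sum_{U\supset S}t^{|U|}W_U .
\end{equation}

Fix $i\ne j$ and freeze the coordinates other than $z_i$ and $z_j$. Then
\[
g_i=(1-z_j)u_0+z_ju_1,\qquad g_j=(1-z_i)w_0+z_iw_1,
\]
where $u_0,u_1,w_0,w_1\ge0$ and $u_1-u_0=w_1-w_0=H_{ij}$. If $E_{ij}$ denotes the mean over $(z_i,z_j)$, then
\[
J_{ij}:=E_{ij}[v_ig_iv_jg_j]=(\tk_0u_0+\tk_1u_1)(\tk_0w_0+\tk_1w_1).
\]
Since $w_1\ge(u_1-u_0)_+$ and $w_0\ge(u_0-u_1)_+$, we have $J_{ij}\ge J(u)$, where
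\[
J(u)=(\tk_0u_0+\tk_1u_1)\big(\tk_1(u_1-u_0)_++\tk_0(u_0-u_1)_+\big).
\]
Also,
\begin{equation}\label{pair}
\max\{H_{ij}^2,\ E_{ij}[g_ig_j]\}\le(u_0+u_1)(w_0+w_1)\le CJ_{ij}.
\end{equation}

\subsection{Lower bounds for the sequential risk}
\begin{lemma}\label{seq}
If $A$ is a $\G$-measurable set of at most $K$ components, then
\[
E\Big[\Big(\sum_{i\in A}v_ig_i\Big)^2\Big]\le\big(m+K(L+r)\big)R .
\]
\end{lemma}

\begin{proof}
Run any sequential design, ignoring the free tests, and let $\F'$ be generated by $\G$ and its data. Apply \eqref{post} with the counts $m_i+L$, and keep only the terms with $i\in A$. The Cauchy--Schwarz inequality gives
\[
\big(m+K(L+r)\big)\Var(h(p)\mid\F')\ge E\Big[\sum_{i\in A}\sqrt{V_i}\ \Big|\ \F'\Big]^2 .
\]
Take expectations. The mean of $\Var(h(p)\mid\F')$ is at most the risk of the design. On the right, Jensen's inequality allows us to replace $\F'$ by $\G$.
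\end{proof}

\begin{lemma}\label{crude}
For every integer $L\ge1$,
\[
E[T^2]+\sum_{|S|\le L}|S|^2W_S\le C(m+NL)R .
\]
\end{lemma}

\begin{proof}
We have $E[v_i^2g_i^2]=E[v_i^2]E[g_i^2]\ge E[g_i^2]/C$. Together with \eqref{pair} and Lemma \ref{seq} for $K=N$, this gives
\[
E[T^2]+\sum_{i\ne j}E[H_{ij}^2]\le CE\Big[\Big(\sum_iv_ig_i\Big)^2\Big]\le C(m+NL)R .
\]
By \eqref{pars} and $T^2\ge\sum_ig_i^2$, the left side is at least $\sum_S|S|^2t^{|S|}W_S$. Finally $t^L\ge e^{-r}$.
\end{proof}

\subsection{An entropy inequality}
Let
\[
\theta_L=\max\Big\{\frac{\tl_0\tM_0}{\tk_0^2},\ \frac{\tl_0\mu_0\tM_1}{\mu_1\tk_0\tk_1},\ \frac{\tl_1\mu_1\tM_0}{\mu_0\tk_0\tk_1},\ \frac{\tl_1\tM_1}{\tk_1^2}\Big\}.
\]
For $u=(u_0,u_1)\in[0,\infty)^2$, put
\[
\Delta(u)=\min\{\theta_LJ(u),\ (u_1-u_0)^2\}.
\]

\begin{lemma}\label{ent}
Let $g$ be multi-affine, nonnegative on $[0,1]^N$ and not identically zero. Let $u^{(j)}$ be the pair of values of $g(z)$ obtained by replacing $z_j$ by $0$ and by $1$. Then
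\[
E[g(z)^2]\,\log\frac{E[g(z)^2]}{E[g(z)]^2}\le\sum_{j=1}^NE[\Delta(u^{(j)})].
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a convex function.} For a pair $u$, write $u(\zeta)=(1-\zeta)u_0+\zeta u_1$ and
\[
Q(u)=E[u(z_1)^2]=\tM_0u_0^2+2\tM_*u_0u_1+\tM_1u_1^2 .
\]
The function $\Lambda(\xi)=\log Q(1,e^\xi)$ is strictly convex. For $s\in[0,1]$, put
\begin{gather*}
\psi(s)=s\log\frac s{\mu_1}+(1-s)\log\frac{1-s}{\mu_0},\\
\Phi(s)=2\psi(s)-\sup_{\xi\in\mathbb R}\{2s\xi-\Lambda(\xi)\}.
\end{gather*}
Then $\Phi$ is continuous, $\Phi(0)=\tl_0$ and $\Phi(1)=\tl_1$. For $0<s<1$, the supremum is attained at the point $\xi$, increasing with $s$, at which
\[
\frac{s}{1-s}=e^\xi\,\frac{\tM_*+\tM_1e^\xi}{\tM_0+\tM_*e^\xi}.
\]
For $s=\mu_1$ this point is $\xi=0$, so $\Phi(\mu_1)=0$. Moreover,
\[
\Phi'(s)=2\psi'(s)-2\xi=2\log\frac{\mu_0(\tM_*+\tM_1e^\xi)}{\mu_1(\tM_0+\tM_*e^\xi)}
\]
is nondecreasing, because $\tM_0\tM_1\ge\tM_*^2$. So $\Phi$ is convex. (A similar convexity property is known in entropic optimal transport \cite{feydy}.)

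For $u\ne0$, let $s(u)=(\tM_*u_0u_1+\tM_1u_1^2)/Q(u)$. We claim that
\begin{equation}\label{onedim}
Q(u)\Phi(s(u))\le\Delta(u).
\end{equation}
Since $\tM_j+\tM_*=\mu_j$, expansion gives
\begin{equation}\label{factor}
Q(u)(s(u)-\mu_1)=(u_1-u_0)(\mu_0\tM_1u_1+\mu_1\tM_0u_0).
\end{equation}
If $u_1\ge u_0$, convexity gives $\Phi(s(u))\le\tl_1(s(u)-\mu_1)/\mu_0$. By \eqref{factor} and the last two entries of $\theta_L$,
\[
Q(u)\Phi(s(u))\le(u_1-u_0)\,\theta_L(\tk_1^2u_1+\tk_0\tk_1u_0)=\theta_LJ(u).
\]
If $u_1\le u_0$, the same bound follows from $\Phi(s(u))\le\tl_0(\mu_1-s(u))/\mu_1$ and the first two entries.

For the other half of \eqref{onedim}, let $0<s<1$ and $w=((1-s)/\mu_0,\,s/\mu_1)$. Taking $e^\xi=w_1/w_0$ in the supremum, and using $\sigma^2\le\mu_0\mu_1$, we get
\[
\Phi(s)\le\log Q(w)=\log\big(1+\sigma^2(w_1-w_0)^2\big)\le\frac{(s-\mu_1)^2}{\mu_0\mu_1}.
\]
This extends to $[0,1]$ by continuity. By Cauchy--Schwarz and $\tM_j\le\mu_j$,
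\[
(\mu_0\tM_1u_1+\mu_1\tM_0u_0)^2\le(\mu_0^2\tM_1+\mu_1^2\tM_0)Q(u)\le\mu_0\mu_1Q(u).
\]
With \eqref{factor}, this gives $Q(u)\Phi(s(u))\le(u_1-u_0)^2$.

\emph{Step 2: one coordinate.} Given $z$, let $x_1,\dots,x_N$ be independent Bernoulli variables with parameters $z_1,\dots,z_N$, and let $\mathbb P$ be the law of $(z,x)$. For another law $\nu$ on the same finite set, $D(\cdot)$ and $D(\cdot\mid\cdot)$ denote the relative entropy and the conditional relative entropy of the indicated variables, under $\nu$ with respect to $\mathbb P$. We use Gibbs' inequality $E_\nu[f]\le D+\log E_{\mathbb P}[e^f]$.

Take any law $\nu$ of $(z_1,x_1)$, and let $s=\nu(x_1=1)$. For $u=(1,e^\xi)$, two applications of Gibbs' inequality give
\begin{align*}
2s\xi=2E_\nu[\log u(x_1)]&\le2D(x_1\mid z_1)+2E_\nu[\log u(z_1)]\\
&\le2D(x_1\mid z_1)+D(z_1)+\Lambda(\xi).
\end{align*}
Since $D(z_1)+D(x_1\mid z_1)=\psi(s)+D(z_1\mid x_1)$, it follows that
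\begin{equation}\label{single}
D(z_1)-2D(z_1\mid x_1)=2\psi(s)-D(z_1)-2D(x_1\mid z_1)\le\Phi(s).
\end{equation}

\emph{Step 3: all coordinates.} Let $Z=E[g(z)^2]$. Since $g$ is multi-affine, $E[g(x)\mid z]=g(z)$. So $g(z)g(x)/Z$ is the density of a law $\nu$ with respect to $\mathbb P$. For this law,
\[
D(z)=2E_\nu[\log g(z)]-\log Z,\qquad D(x\mid z)=E_\nu[\log g(x)-\log g(z)].
\]
Gibbs' inequality gives $E_\nu[\log g(x)]\le D(x)+\log E[g(z)]$. Hence
\[
\log\frac{Z}{E[g(z)]^2}\le2D(x)-D(z)-2D(x\mid z)=D(z)-2D(z\mid x).
\]
Write $z_{<j}=(z_i)_{i<j}$ and $z_{-j}=(z_i)_{i\ne j}$. Under $\mathbb P$, the law of $z_j$ given $(x,z_{<j})$ depends only on $x_j$. Convexity of relative entropy therefore gives $D(z_j\mid x,z_{<j})\ge D(z_j\mid x_j,z_{<j})$. We now use the chain rule, then \eqref{single} conditionally on $z_{<j}$, and then the convexity of $\Phi$:
\begin{align*}
D(z)-2D(z\mid x)&\le\sum_j\big[D(z_j\mid z_{<j})-2D(z_j\mid x_j,z_{<j})\big]\\
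&\le\sum_jE_\nu\big[\Phi(\nu(x_j=1\mid z_{<j}))\big]\\
&\le\sum_jE_\nu\big[\Phi(\nu(x_j=1\mid z_{-j}))\big].
\end{align*}
Under $\nu$, the vector $z_{-j}$ has density $Q(u^{(j)})/Z$, and $\nu(x_j=1\mid z_{-j})=s(u^{(j)})$. The lemma follows from \eqref{onedim}.
\end{proof}

\begin{lemma}\label{const}
As $L\to\infty$, $M_*\theta_L\to c$.
\end{lemma}

\begin{proof}
Put $a'=a+\frac12$ and $b'=b+\frac12$. For the beta law, $\kappa_1/\kappa_0=a'/b'$ and $M_1/M_0=a(a+1)/(b(b+1))$. The limits of the four entries of $\theta_L$ are therefore proportional to
\[
\frac{b\lambda_0}{b'}\cdot\frac{b+1}{b'},\qquad
\frac{b\lambda_0}{b'}\cdot\frac{a+1}{a'},\qquad
\frac{a\lambda_1}{a'}\cdot\frac{b+1}{b'},\qquad
\frac{a\lambda_1}{a'}\cdot\frac{a+1}{a'}.
\]
We must show that the first is the largest. Since $a\ge b$, we have $a'\ge b'$ and $(a+1)/a'\le(b+1)/b'$. So it suffices to prove $a\lambda_1\le b\lambda_0$. With $w=a/b\ge1$ and $y=1/(r+1)<1$, this reads
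\[
w\log(1+y/w)\le\log(1+wy).
\]
Both sides vanish at $y=0$. Their derivatives in $y$ are $w/(w+y)$ and $w/(1+wy)$, and $w+y\ge1+wy$ for $0\le y\le1$.
\end{proof}

\subsection{Reduction to a few components}
From now on, $N$ is large and $o(1)$ is uniform in $\phi$ and $m$. We take
\begin{equation}\label{range}
L=\lceil\log^3N\rceil,\qquad m\ge N/\log^2N,
\end{equation}
so that $m+NL\le Cm\log^5N$. Lemma \ref{seq} with $K=N$ charges for all $NL$ free tests, which may be many more than $m$. The next proof avoids this loss by keeping only the components with large $g_i$. Put $Z_i=E[g_i^2]$.

\begin{lemma}\label{local}
Under \eqref{range}, omitting the indices with $Z_i=0$,
\begin{gather}
\sum_iZ_i\log\frac{Z_i}{E[g_i]^2}\le\Big(\frac c{M_*}+o(1)\Big)mR,\label{key}\\
\sum_{2\le|S|\le L}|S|^2W_S\le CmR.\label{deg}
\end{gather}
\end{lemma}

\begin{proof}
Consider the random sets
\[
A=\{i:\ g_i>T/\sqrt N\},\qquad B=\{i:\ g_i\le\eta^{-3}T/\sqrt N\}.
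\]
For $i\ne j$, let $\chi_{ij}=1$ if both $i$ and $j$ belong to $A$ for every possible value of $(z_i,z_j)$, the other coordinates being frozen. Otherwise let $\chi_{ij}=0$. Since $|A|\le\sqrt N$, and $\chi_{ij}$ does not depend on $(z_i,z_j)$, Lemma \ref{seq} gives
\begin{equation}\label{good}
\sum_{i\ne j}E[\chi_{ij}J_{ij}]\le E\Big[\Big(\sum_{i\in A}v_ig_i\Big)^2\Big]\le(1+o(1))mR .
\end{equation}
We shall prove that
\begin{equation}\label{bad}
\sum_{i\ne j}E[(1-\chi_{ij})H_{ij}^2]\le o(1)\,mR .
\end{equation}
These two bounds imply the lemma. Indeed, apply Lemma \ref{ent} to each $\partial_ih$. The term $j=i$ vanishes. For $j\ne i$, bound $\Delta$ by $\theta_LJ_{ij}$ if $\chi_{ij}=1$, and by $H_{ij}^2$ otherwise. With Lemma \ref{const}, this gives \eqref{key}. Likewise \eqref{pair} gives $\sum_{i\ne j}E[H_{ij}^2]\le CmR$, and \eqref{deg} follows from \eqref{pars}.

We turn to \eqref{bad}. When one coordinate moves within $[\eta,1-\eta]$, a multi-affine function that is nonnegative on the cube changes by a factor at most $1/\eta$. So when $(z_i,z_j)$ moves, $g_i$ and $g_j$ change by a factor at most $\eta^{-1}$, and $T$ by a factor at most $\eta^{-2}$. Consequently $\chi_{ij}=0$ implies $i\in B$ or $j\in B$. The left side of \eqref{bad} is thus at most $2E[\sum_{i\in B}|\nabla g_i|^2]$.

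A nonnegative function cannot have a large gradient at a point where it is small, unless its higher derivatives are large. This is the idea of Glaeser's inequality \cite{glaeser}. Let $\tau=N^{-1/8}\le\eta$. If $\nabla g_i\ne0$, let $\omega=\nabla g_i/|\nabla g_i|$. The point $z-\tau\omega$ lies in $[0,1]^N$, so
\[
0\le\partial_ih(z-\tau\omega)=g_i-\tau|\nabla g_i|+\sum_{|S|\ge2}(-\tau)^{|S|}\,\partial_Sg_i\prod_{j\in S}\omega_j .
\]
Since $\sum_S\prod_{j\in S}\omega_j^2=\prod_j(1+\omega_j^2)\le e$, Cauchy--Schwarz gives, in all cases,
\begin{equation}\label{grad}
|\nabla g_i|^2\le2\tau^{-2}g_i^2+2e\sum_{|S|\ge2}\tau^{2|S|-2}(\partial_Sg_i)^2 .
\end{equation}
For the first term, we have $\sum_{i\in B}g_i^2\le\eta^{-3}T^2/\sqrt N$. By Lemma \ref{crude}, its total contribution is at most $CN^{-1/4}L^3(m+NL)R$.

For the second term, we sum over all $i$. By \eqref{pars},
\begin{align*}
\sum_i\sum_{|S|\ge2}\tau^{2|S|-2}E[(\partial_Sg_i)^2]
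&=\frac1{\tau^2\sigma^2}\sum_{U\neq\emptyset}t^{|U|}W_U|U|\sum_{l\ge2}\binom{|U|-1}{l}\Big(\frac\tau\sigma\Big)^{2l}\\
&\le\frac{\tau^2}{\sigma^6}\sum_U|U|^3\big(te^{\tau^2/\sigma^2}\big)^{|U|}W_U .
\end{align*}
For large $N$ we have $te^{\tau^2/\sigma^2}\le\sqrt t$. Lemma \ref{crude}, with $d$ in place of $L$, gives $\sum_{|U|=d}W_U\le C(m+N)R/d$ for every $d\ge1$. The last expression is therefore at most
\[
C\tau^2(m+N)R\sum_{d\ge1}d^2t^{d/2}\le CN^{-1/4}L^3(m+N)R .
\]
Both terms of \eqref{grad} thus contribute at most $CN^{-1/4}(\log N)^{14}mR$. This proves \eqref{bad}.
\end{proof}

\subsection{Extremality of the parallel-series system}
\begin{theorem}\label{main}
For every system $\phi$ with $N\ge2$ components and every $m\ge1$,
\begin{equation}\label{small}
G_m(\phi)\le C\,\frac{m+N}{\log^2N}.
\end{equation}
Moreover, as $N\to\infty$,
\begin{equation}\label{sharp}
\sup_{m\ge1}\ \max_\phi\ G_m(\phi)=(c+o(1))\frac N{\log N}.
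\end{equation}
\end{theorem}

By Theorem \ref{lower}, the system $\phi_N$ attains \eqref{sharp} whenever $m/(N\log N)\to\infty$. By \eqref{small}, every system has gain $o(N/\log N)$ when $m/(N\log N)\to0$.

The proof uses the following form of Bonami's inequality \cite[Section 10.2]{od}. Let $\xi_1,\dots,\xi_N$ be independent and centered, with $E[\xi_i^4]\le K E[\xi_i^2]^2$. Then every multi-affine polynomial $F$ of degree at most $d$ in these variables satisfies $\|F\|_4\le C_0^d\|F\|_2$, where $C_0\ge2$ depends only on $K$. For $\xi_i=z_i-\mu_1$, we may take $C_0$ depending only on $a$ and $b$.

\begin{proof}[Proof of \eqref{small}]
Any sequential design can be simulated from $m$ tests of every component. By \eqref{fix}, it follows that $R\ge r\Var(h(p))/(m+r)$, and so $G_m(\phi)\le1+m/r$. We may therefore assume that $N$ is large and that \eqref{range} holds.

Let $d=\lfloor\log N/(8\log C_0)\rfloor$, and define $y_i\ge0$ by
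\[
y_i^2=\sum_{S\ni i,\ |S|\le d}W_S .
\]
Let $F_i$ be the part of $g_i$ of degree less than $d$ in the variables $z_j-\mu_1$. As in \eqref{pars}, $y_i\le C\|F_i\|_2$. By the inequalities of H\"older and Bonami,
\[
\|F_i\|_2^2=E[F_ig_i]\le\|F_i\|_4\|g_i\|_{4/3}\le N^{1/8}\|F_i\|_2\,E[g_i]^{1/2}Z_i^{1/4}.
\]
Since $\sum_iZ_i\le E[T^2]$, Cauchy--Schwarz and Lemma \ref{crude} give
\begin{align*}
\Big(\sum_iy_i\Big)^2&\le CN^{1/4}E[T]\sum_i\sqrt{Z_i}\\
&\le CN^{3/4}E[T^2]\le CN^{3/4}(\log N)^5mR .
\end{align*}

Take the fixed design $m_i=\lfloor my_i/\sum_jy_j\rfloor$, with the convention $0/0=0$. Then $m_i+r\ge\min\{1,r\}\,my_i/\sum_jy_j$. We split \eqref{fix} into three parts.
\begin{itemize}
\item The sets with $|S|\le d$ contribute at most
\[
\sum_i\frac{ry_i^2}{m_i+r}\le\frac Cm\Big(\sum_iy_i\Big)^2\le CN^{3/4}(\log N)^5R .
\]
\item The sets with $d<|S|\le L$ contribute at most $CmR/d^2$, by \eqref{deg}.
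\item For every integer $\ell\ge1$, Lemma \ref{crude} gives
\begin{equation}\label{block}
\sum_{\ell<|S|\le2\ell}W_S\le C(m+N\ell)R/\ell^2 .
\end{equation}
Summing over $\ell=L,2L,4L,\dots$, we see that the sets with $|S|>L$ contribute at most $C(m/L^2+N/L)R$.
\end{itemize}
Each part is at most $C(m+N)R/\log^2N$.
\end{proof}

\begin{proof}[Proof of \eqref{sharp}]
The lower bound is Theorem \ref{lower}. For the upper bound, \eqref{small} allows us to assume $m\ge N\sqrt{\log N}$. Let
\[
I=\{i:\ Z_i\le N\,E[g_i]^2/\log^8N\},\qquad \Sigma=\sum_{i\in I}\sqrt{Z_i}.
\]
By Lemma \ref{crude},
\begin{equation}\label{inI}
\Sigma^2\le\frac{N\,E[T]^2}{\log^8N}\le\frac{CNmR}{\log^3N}.
\end{equation}
All terms in \eqref{key} are nonnegative, and for $i\notin I$ the logarithm is at least $\log N-8\log\log N$. Hence
\begin{equation}\label{outI}
M_*\sum_{i\notin I}Z_i\le(c+o(1))\frac{mR}{\log N}.
\end{equation}

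Let $\varepsilon=1/\sqrt{\log N}$, and consider the fixed design
\[
m_i=\Big\lfloor(1-\varepsilon)\frac mN+\varepsilon m\,\frac{\sqrt{Z_i}}{\Sigma}\,\mathbf 1_{\{i\in I\}}\Big\rfloor ,
\]
where the second term is omitted if $\Sigma=0$. It makes at most $m$ tests. Since $m/N\ge\sqrt{\log N}$, rounding changes each $m_i$ by a factor $1-o(1)$.

Now let $d=\lceil\log^2N\rceil$, so that $t^d\to1$. By \eqref{pars} and $\sigma^2=tM_*/r$,
\[
r\sum_{S\ni i,\ |S|\le d}W_S\le t^{-d}M_*Z_i .
\]
By \eqref{inI} and \eqref{outI}, the sets with $|S|\le d$ therefore contribute to \eqref{fix} at most
\begin{align*}
t^{-d}M_*\sum_i\frac{Z_i}{m_i+r}&\le(1+o(1))M_*\Big(\frac Nm\sum_{i\notin I}Z_i+\frac{\Sigma^2}{\varepsilon m}\Big)\\
&\le(c+o(1))\frac{NR}{\log N}.
\end{align*}
Since $m_i\ge m/(2N)$ for all $i$, \eqref{block} shows that the sets with $\ell<|S|\le2\ell$ contribute at most
\[
\frac{C(m+N\ell)R}{\ell^2}\,\min\Big\{1,\frac{N\ell}{m}\Big\}\le\frac{CNR}{\ell}.
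\]
The sum over $\ell=d,2d,4d,\dots$ is at most $CNR/\log^2N$. Thus $R_m^{\rm fix}\le(c+o(1))NR/\log N$.
\end{proof}

\section{Conclusion}
Under a common beta prior, sequential sampling can divide the risk of the best fixed allocation by $(c+o(1))N/\log N$, and by no more. A parallel-series system, or its dual, reaches this factor with only two stages. It needs just over order $\log N$ tests per component on average, and no system reaches it with $o(\log N)$. The results are asymptotic in $N$, and do not identify the exact maximizer for a given $N$. We have not determined the sharp constant when the components have different priors, or when the prior mean of the system reliability is prescribed.

\end{document}
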